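\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\wta}{\textsc{wta}}
\newcommand{\wmax}{w^{\phi}_{\max}}

\begin{document}

\title{\bf Edge Costs and the Prediction of Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cesa-Bianchi, Gentile, Vitale and
Zappella which bounds the expected number of mistakes of their Weighted Tree
Algorithm in terms of the cutsize of a random spanning tree. We assign a cost
to each edge of the graph, and show that on any spanning tree the number of
mistakes after the first step is at most twice the cost of the tree. The
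theorem then follows by linearity of expectation. The argument rests on one
algebraic identity, and extends to arbitrary weights the Halving analysis that
Herbster, Lever and Pontil gave for unweighted lines. It applies to the
original algorithm, gives explicit constants, and slightly improves the
logarithmic factor.
\end{abstract}

\section{Introduction}\label{s:intro}

Many classification tasks come with a measure of similarity between items,
and can be posed as the problem of labeling the nodes of a weighted graph. In
the online form of this problem, an adversary names the nodes one at a time,
and the learner guesses each label before it is disclosed. One would like the
number of wrong guesses to be small whenever the labeling mostly agrees with
the graph.

Cesa-Bianchi, Gentile, Vitale and Zappella~\cite{CGVZ13} measured
disagreement by the expected number of edges of a random spanning tree that
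join opposite labels. Their Weighted Tree Algorithm (\wta) draws such a tree,
flattens it into a weighted line, and predicts by a nearest neighbor rule.
Their main theorem says that the expected number of mistakes exceeds this
measure by at most a logarithmic factor. A companion lower bound shows that
the linear dependence on the measure cannot be avoided.

The algorithm is simple, but its analysis is long, because several quantities
have to be followed from the line back to the tree and then averaged inside a
nonlinear expression. In this paper we follow a single quantity, which is a
sum over edges. Each edge gets a \emph{cost} determined by its weight and the
labels of its endpoints. The proof then has three steps.
\begin{enumerate}
\item On a line, the total cost bounds the number of mistakes after the first
step, since every such mistake halves a potential.
\item The line built by \wta\ costs at most twice as much as the tree.
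\item The cost of an edge does not depend on the tree, so the expected cost
of a random tree is computed by linearity.
\end{enumerate}
None of these steps uses an external result.

After fixing notation, we discuss earlier proofs in Section~\ref{s:rel}.
Section~\ref{s:lower} recalls the lower bound. Section~\ref{s:alg} describes
\wta\ and states the bounds for lines and trees. Section~\ref{s:gen} contains
the main theorem, and Section~\ref{s:concl} some closing remarks. The upper
bounds are proved in Appendix~A. Our five statements carry the same numbers
as their counterparts in the arXiv version of~\cite{CGVZ13}.

\subsection{Preliminaries and Notation}\label{ss:not}

Throughout, $G=(V,E,W)$ is a connected undirected graph with $n\ge2$ nodes and
a weight $w_e>0$ on each edge $e$, and $\log$ is the binary logarithm. The
learner knows $G$. The adversary fixes a hidden labeling
$\by\in\{-1,+1\}^n$ before the learner makes any random choice. At each of $n$
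steps the adversary selects a new node, the learner predicts its label, and
the label is revealed. The order of the nodes may depend on the learner's
random choices.

We keep the notation of~\cite{CGVZ13}. An edge is a \emph{$\phi$-edge} if its
endpoints have different labels, and is \emph{$\phi$-free} otherwise. The set
of $\phi$-edges of $G$ is $E^\phi$, and $\wmax$ is the largest weight in
$E^\phi$. We identify a spanning tree $T$ with its edge set, and write
\[
\Phi_T(\by)=|T\cap E^\phi|,\qquad
\Phi^W_T(\by)=\sum_{e\in T\cap E^\phi}w_e,\qquad
R^W_T=\sum_{e\in T\setminus E^\phi}\frac1{w_e}.
\]
The first of these is the \emph{cutsize} of $T$. For a set $E'$ of $\phi$-free
edges, $R^W_T(\neg E')$ is the last sum with the edges of $E'$ left out. If
$\by$ is not constant, then $\Phi_T(\by)\ge1$ for every spanning tree $T$.

A \emph{random spanning tree} is drawn with probability proportional to the
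product of its edge weights. Let $p_e$ be the probability that it contains
$e$, so that $\sum_{e\in E}p_e=n-1$. Kirchhoff's formula states that
$p_e=w_e r^W_e$, where $r^W_e$ is the effective resistance between the
endpoints of $e$ when weights are read as
conductances~\cite[Chapter~4]{LP16}. We need this formula only for
Corollary~\ref{c:poly}.

\section{Related Work}\label{s:rel}

The first mistake bounds for graph prediction came from the Perceptron
algorithm with a Laplacian kernel~\cite{HPW05}. Random spanning trees were
proposed for this problem in~\cite{CGV09}. The depth-first linearization is
due to Herbster, Lever and Pontil~\cite{HLP08}, and a related approach through
low-congestion routing appears in~\cite{FK08}.

The only earlier proof of the main theorem that we know of is that
of~\cite{CGVZ13}. It divides the line into clusters of equally labeled nodes,
splits each cluster at its first revealed node, and applies a bisection
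argument to each half. An edge contraction argument then shows that chosen
$\phi$-free edges can be ignored at the price of one mistake each (Lemma~2
there). This second argument is needed because a $\phi$-free edge of the line
may inherit a tiny weight from a $\phi$-edge of the tree. Three more lemmas
(11--13) match line edges to tree edges and compare cutsizes, weighted
cutsizes and resistances. A last one (Lemma~14) averages over the
tree.\footnote{In the arXiv version, this step applies Jensen's inequality to
$(x,z)\mapsto x(1+\log(1+z\wmax))$. That function is not concave, as it is
strictly convex along $x=z$, so the step needs a further argument. The proof
given here has no such step, and confirms the theorem as stated.} In our proof
there are no clusters, no bisection and no contraction, and the three
comparisons are replaced by one.

The closest work to ours is~\cite{HLP08}. It shows that, on an
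\emph{unweighted} line, the nearest neighbor rule is the Halving
algorithm~\cite{Lit88,LW94} for a Markov chain (Ising) prior on labelings. We
borrow this idea, and Lemma~\ref{l:line} is a weighted version of that
argument. The same view of linearization methods is taken, for unweighted
graphs, in~\cite{GHP13}. A connection between a generalized Halving algorithm
and the weighted tree predictor \textsc{Shazoo} is stated without proof
in~\cite[Remark~3]{VCGZ11}. The identity behind our potential expresses the
classical fact that correlations multiply along an Ising chain.

The obvious weighted prior, proportional to $\exp(-\beta\Phi^W_L(\by))$ on a
line $L$, does not describe \wta. It leads to the nearest neighbor rule for the
edge lengths $-\log\tanh(\beta w_e/2)$, whereas \wta\ uses the lengths
$1/w_e$. We instead prescribe the correlation across $e$ to be exponentially
small in $1/w_e$. Our contribution consists of this choice, the observation
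that the resulting costs pass from the line to the tree edge by edge, and the
tuning of the prior only after the tree has been averaged out.

\section{The Lower Bound}\label{s:lower}

We include the lower bound so that both halves of the characterization can be
checked here. The adversary is that of~\cite{CGVZ13}, and we have only
shortened the count. Nothing later depends on this section.

\begin{theorem}\label{t:lower}
For every $G$ and every integer $1\le K\le n$, there are an order of the nodes
and a randomized labeling on which every algorithm makes at least $K/2$
mistakes in expectation. Each labeling $\by$ that can occur satisfies
$\bE\,\Phi_T(\by)<K$, where $T$ is a random spanning tree.
\end{theorem}

\begin{proof}
The expected degrees of the nodes in $T$ add up to $2(n-1)$. Hence there is a
set $S$ of $K$ nodes whose expected degrees add up to less than $2K$. Present
$S$ first, with independent uniform labels. This forces $K/2$ mistakes in
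expectation. Extend the labels of $S$ by the constant $+1$ to get $\by^+$, and
by the constant $-1$ to get $\by^-$. An edge with $j\in\{0,1,2\}$ endpoints in
$S$ is a $\phi$-edge for at most $j$ of these two labelings. Therefore
\[
\bE\,\Phi_T(\by^+)+\bE\,\Phi_T(\by^-)\le\sum_{i\in S}\bE\deg_T(i)<2K,
\]
and the adversary uses the extension with the smaller expected cutsize.
\end{proof}

\section{The Weighted Tree Algorithm}\label{s:alg}

On a weighted tree $T$, the algorithm of~\cite{CGVZ13} works as follows.
\begin{enumerate}
\item Walk through $T$ depth first, from any root. Let $v_1,\dots,v_n$ be the
nodes in order of first visit, and let $P_k$ be the part of the walk between
the first visits to $v_k$ and $v_{k+1}$.
\item Form the line $L$ with edges $(v_k,v_{k+1})$, $k=1,\dots,n-1$. The
weight of $(v_k,v_{k+1})$ is the smallest weight of an edge of $P_k$.
\item Let $d(i,j)$ be the sum of $1/w_f$ over the edges $f$ of $L$ between $i$
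and $j$. Predict each node with the label of a revealed node closest to it in
the distance $d$. Ties and the first prediction are settled arbitrarily.
\end{enumerate}
In~\cite{CGVZ13} the same line is obtained by writing out the whole walk and
deleting repeated nodes, each deletion keeping the lighter of two edges.
Since the walk crosses no edge more than twice, \emph{each edge of $T$ lies on
at most two of the $P_k$}.

\subsection{Analysis of WTA via Edge Costs}\label{ss:analysis}

Fix a length scale $\rho>0$. It appears only in the analysis, so we may choose
it with full knowledge of $\by$. For an edge $e=(i,j)$ of $G$ or of $L$, with
its weight in that graph, define
\begin{equation}\label{e:cost}
c_e=y_iy_j\,4^{-1/(\rho w_e)}\in(-1,1),
\qquad
h(e)=\log\frac{2}{1+c_e}>0.
\end{equation}
We call $h(e)$ the \emph{cost} of $e$. It satisfies
\begin{equation}\label{e:est}
h(e)\le
\begin{cases}
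\min\{1,\;1/(\rho w_e)\} & \text{if $e$ is $\phi$-free,}\\[2pt]
1+\log(1+\rho w_e) & \text{if $e$ is a $\phi$-edge.}
\end{cases}
\end{equation}
Indeed, let $x=1/(\rho w_e)$. In the first case, $(1+4^{-x})/2$ is at least
$1/2$, and is at least $2^{-x}$ by the inequality of arithmetic and geometric
means. In the second case, $4^x\ge1+x$ gives
$1/(1-4^{-x})=1+1/(4^x-1)\le1+1/x$.

The analysis begins with lines. The proofs of this and all later statements
are in Appendix~A.

\begin{lemma}\label{l:line}
On any labeled weighted line $(L,\by)$, for any order of the nodes and any
$\rho>0$, the number $m_L$ of mistakes of the nearest neighbor rule in step~3
satisfies
\[
m_L\le 1+\sum_{f\in L}h(f).
\]
\end{lemma}

The minimum in step~2 ensures that the edge $(v_k,v_{k+1})$ costs no more than
some edge of $P_k$. This carries the bound over to trees.

\begin{theorem}\label{t:tree}
On any labeled weighted tree $(T,\by)$, for any order of the nodes and any
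$\rho>0$, the number $m_T$ of mistakes of \wta\ satisfies
\begin{equation}\label{e:tree}
m_T\le1+2\sum_{e\in T}h(e).
\end{equation}
In particular, if $\by$ is not constant, then for every set $E'$ of
$\phi$-free edges,
\begin{equation}\label{e:drop}
m_T\le1+2\,\Phi_T(\by)\left(2+\log\left(1+
\frac{R^W_T(\neg E')\,\Phi^W_T(\by)}{\Phi_T(\by)^2}\right)\right)+2|E'|.
\end{equation}
\end{theorem}

Bound~\eqref{e:drop} implies Theorem~3 of~\cite{CGVZ13}, which has
$\Phi_T(\by)$ in the denominator in place of its square. The freedom to
discard $E'$ now comes from the fact that no $\phi$-free edge costs more
than~$1$. Only~\eqref{e:tree} is needed for the main theorem.

\section{Predicting a Weighted Graph}\label{s:gen}

On a general graph, \wta\ is run on a random spanning tree. If the labeling is
constant, only the first prediction can be wrong. For all other labelings,
averaging~\eqref{e:tree} gives the main theorem.

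\begin{theorem}\label{t:graph}
Let $(G,\by)$ be a labeled weighted graph with $\by$ not constant. The number
$m_G$ of mistakes of \wta\ on a random spanning tree $T$ of $G$ satisfies
\begin{align}
\bE\,m_G
&\le 1+2\,\bE\bigl[\Phi_T(\by)\bigr]\left(2+\log\left(1+
\frac{\wmax\,\bE\bigl[R^W_T\bigr]}{\bE\bigl[\Phi_T(\by)\bigr]}\right)\right)
\label{e:sharp}\\
&\le 5\,\bE\bigl[\Phi_T(\by)\bigr]
\Bigl(1+\log\bigl(1+\wmax\,\bE\bigl[R^W_T\bigr]\bigr)\Bigr).
\label{e:main}
\end{align}
\end{theorem}

Bound~\eqref{e:main} is Theorem~4 of~\cite{CGVZ13} with an explicit constant.
Bound~\eqref{e:sharp} gains a factor $\bE[\Phi_T(\by)]$ inside the logarithm.
For instance, on an unweighted graph with expected cutsize of order $n$, it
gives $\scO(n)$ where~\eqref{e:main} gives $\scO(n\log n)$.

To compare with Theorem~\ref{t:lower}, let $r_{\max}$ and $r_{\min}$ be the
largest and smallest effective resistances between distinct nodes of $G$.
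Following~\cite{CGVZ13}, a graph is \emph{polynomially connected} if
$r_{\max}/r_{\min}$ is bounded by a polynomial in $n$.

\begin{corollary}\label{c:poly}
In the setting of Theorem~\ref{t:graph}, suppose that
\[
\frac{r_{\max}}{r_{\min}}\le n^a
\qquad\text{and}\qquad
\sum_{e\in E^\phi}w_e\le n^b\sum_{e\in E\setminus E^\phi}w_e
\]
for constants $a,b\ge0$. Then
$\bE\,m_G=\scO\bigl(\bE[\Phi_T(\by)]\log n\bigr)$.
\end{corollary}

Under these hypotheses the upper bound is within a factor $\scO(\log n)$ of
the linear dependence on $\bE[\Phi_T(\by)]$ given by Theorem~\ref{t:lower}.
This is the characterization obtained in~\cite{CGVZ13}.

\section{Conclusions and Open Questions}\label{s:concl}

We have derived the mistake bounds of \wta\ on weighted trees and graphs from
the single inequality~\eqref{e:tree}. Because this inequality is additive over
edges, Theorem~\ref{t:graph} holds, with the same proof, for any distribution
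over spanning trees.

The argument depends on the fact that a node of a line sees at most two
revealed nodes, one on each side. It would be interesting to find an equally
simple potential for algorithms that work on the tree itself, such as those
of~\cite{CGV09,VCGZ11}, whose bounds are better on trees of small diameter.

\appendix
\section*{Appendix A}

We first prove Lemma~\ref{l:line}, inequality~\eqref{e:tree} and
Theorem~\ref{t:graph}. Together with~\eqref{e:est}, these three arguments are
the whole proof of the main theorem. We then derive~\eqref{e:drop} and
Corollary~\ref{c:poly}.

\begin{proof}[Proof of Lemma~\ref{l:line}]
For distinct nodes $i,j$ let $c(i,j)=y_iy_j\,4^{-d(i,j)/\rho}$. For a nonempty
set $S$ of nodes, listed as $s_1,\dots,s_k$ along the line, let
\[
Q(S)=\prod_{\ell=1}^{k-1}\frac{1+c(s_\ell,s_{\ell+1})}{2}.
\]
We follow $Q$ as the set of revealed nodes grows. It equals $1$ after the
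first step, and $\prod_{f\in L}2^{-h(f)}$ after the last.

Suppose that $S\ne\emptyset$ has been revealed and $v$ comes next. Let $i$ and
$j$ be the nodes of $S$ closest to $v$ on its left and on its right. Put
$\alpha=c(i,v)$ and $\beta=c(v,j)$, using the value $0$ for a missing node.
If both nodes exist, then $c(i,j)=\alpha\beta$, because distances add along
the line and $y_v^2=1$. Inserting $v$ thus replaces the factor
$\frac{1+\alpha\beta}2$ by $\frac{1+\alpha}2\cdot\frac{1+\beta}2$, and
\begin{equation}\label{e:ratio}
\frac{Q(S\cup\{v\})}{Q(S)}
=\frac{(1+\alpha)(1+\beta)}{2(1+\alpha\beta)}
=\frac12\left(1+\frac{\alpha+\beta}{1+\alpha\beta}\right).
\end{equation}
If one node is missing, say $j$, then the ratio is $(1+\alpha)/2$, which
is~\eqref{e:ratio} with $\beta=0$.

As $|\alpha|,|\beta|<1$, we have $1+\alpha\beta>0$ and
$1+\alpha\beta-(\alpha+\beta)=(1-\alpha)(1-\beta)>0$. So the ratio is always
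less than $1$. Now suppose that the prediction on $v$ is wrong, and by
symmetry that it was copied from $i$. Then $\alpha<0$ because $y_i\ne y_v$,
and $|\alpha|\ge|\beta|$ because $i$ is a closest revealed node. Hence
$\alpha+\beta\le0$, and the ratio is at most $1/2$.

At least $m_L-1$ mistakes occur after the first step. Therefore
$\prod_{f\in L}2^{-h(f)}\le2^{-(m_L-1)}$, which is the claim.\footnote{The
link with~\cite{HLP08} is that $Q(S)/2$ is the probability of the revealed
labels under a Markov chain that starts from a uniform sign and changes sign
across $f$ with probability $(1-|c_f|)/2$. The proof does not use this fact.}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tree}, inequality~\eqref{e:tree}]
For each edge $f=(v_k,v_{k+1})$ of $L$ we choose an edge $e$ of $P_k$ with
$c_e\le c_f$, that is, with $h(f)\le h(e)$. If $f$ is $\phi$-free, take a
lightest edge of $P_k$. Then $w_e=w_f$, so $c_e\le|c_e|=c_f$. If $f$ is a
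$\phi$-edge, then the label changes somewhere along $P_k$, and we take any
$\phi$-edge of $P_k$. Then $w_e\ge w_f$, so $c_e=-|c_e|\le-|c_f|=c_f$.

Each edge of $T$ is chosen at most twice, and costs are positive. Hence
$\sum_{f\in L}h(f)\le2\sum_{e\in T}h(e)$, and Lemma~\ref{l:line} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:graph}]
Let $\Phi=\bE[\Phi_T(\by)]\ge1$ and $R=\bE[R^W_T]$. By~\eqref{e:tree}
and~\eqref{e:est}, whichever tree is drawn and whichever order the adversary
selects,
\[
m_G\le1+2\,\Phi_T(\by)\bigl(1+\log(1+\rho\,\wmax)\bigr)+\frac{2R^W_T}{\rho}.
\]
For each fixed $\rho>0$, linearity of expectation gives
\[
\bE\,m_G\le1+2\,\Phi\bigl(1+\log(1+\rho\,\wmax)\bigr)+\frac{2R}{\rho}.
\]
Taking $\rho=R/\Phi$, or letting $\rho\to0$ if $R=0$, proves~\eqref{e:sharp}.
Bound~\eqref{e:main} follows since $\Phi\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tree}, inequality~\eqref{e:drop}]
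Write $R'=R^W_T(\neg E')$. By~\eqref{e:est}, the edges of $E'$ cost at most
$|E'|$ in total, and the other $\phi$-free edges at most $R'/\rho$.
By~\eqref{e:est} and the concavity of the logarithm, the $\phi$-edges cost at
most
\[
\Phi_T(\by)\left(1+\log\left(1+
\frac{\rho\,\Phi^W_T(\by)}{\Phi_T(\by)}\right)\right).
\]
Substitute in~\eqref{e:tree} and take $\rho=R'/\Phi_T(\by)$, or let $\rho\to0$
if $R'=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:poly}]
From $p_e=w_er^W_e$ and $\sum_{e\in E}p_e<n$ we get
\[
\wmax\le n^b\sum_{e\in E\setminus E^\phi}\frac{p_e}{r^W_e}
\le\frac{n^{b+1}}{r_{\min}},
\qquad
\bE\bigl[R^W_T\bigr]=\sum_{e\in E\setminus E^\phi}r^W_e\le n^2\,r_{\max}.
\]
Thus $\wmax\,\bE[R^W_T]\le n^{a+b+3}$, and~\eqref{e:main} gives the claim.
\end{proof}

\end{document}
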